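# One More User Suffices: Capacity Regions of Rational Discrete Memoryless Networks Are Faces of Cognitive Radio Capacity Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**. We consider discrete memoryless channels with rational transition probabilities. From any such network with $d$ messages we construct a cognitive radio channel (CRC) with one primary and $d$ cognitive users. One face of its capacity region, read in the cognitive rates, is exactly a translate of the capacity region of the network. The face does not change when cognition is removed. It follows that (i) the capacity region of every two-user interference channel (IC) is a face for a three-user CRC, and the same holds with IC and CRC exchanged, (ii) the sum capacity of every such network is the width of an edge of the capacity region of a two-user CRC, and (iii) the end point of an edge for a two-user CRC need not be computable even with an oracle for the halting problem. We also determine exactly which compact, convex, down-closed sets occur as such faces. The construction is algorithmic, but its alphabets are very large.

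## I. INTRODUCTION

The CRC of Devroye, Mitran and Tarokh [2] is an IC in which the cognitive sender knows the primary message in advance. Hodtani [1] proposed to regard the CRC as containing the IC, so that IC results would follow from CRC results. His evidence concerned inner bounds: his region reduces to the Han-Kobayashi (HK) region [3] when the auxiliary variables are independent.

For capacity regions this proposal is far from obvious. An inner bound can be restricted to independent inputs, but a cognitive encoder cannot be told to ignore what it knows. Moreover, neither capacity region is known in general.

We prove an exact form of the proposal, and it applies well beyond the IC. Let $\mathcal R$ be the capacity region of a discrete memoryless network with $d$ messages and rational transition probabilities. Relays, feedback and two-way links are allowed. We construct a single-hop channel with users $0,\dots,d$, of whom only user 0 is non-cognitive. On the face of its capacity region that maximizes
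$$R_0+2(R_1+\dots+R_d),$$
the vectors $(R_1,\dots,R_d)$ form a translate of $\mathcal R$. If $\mathcal R$ has interior points, it cannot be a proper face with fewer users. For $d=1$ the constructed channel is the ordinary two-user CRC.

Section II gives the definitions. Section III recalls earlier work and states the published theorems that we use. Section IV contains the main results and Section V their corollaries. Section VI concludes, and the proofs of the main results are in the appendices.

## II. DEFINITIONS

Logarithms are to base two. Capacity regions are closed and refer to independent uniform messages and vanishing average error probability. A memoryless channel is *rational* if its alphabets are finite and its transition probabilities are rational.

**Interference and cognitive radio channels**

Consider a channel $p(y_0\cdots y_d|x_0\cdots x_d)$ in which receiver $k$ wants message $M_k$. In the IC, sender $k$ knows only $M_k$. In the CRC, sender 0 knows only $M_0$, and the other senders know all messages. The capacity regions satisfy $\mathcal C_{IC}\subseteq\mathcal C_{CRC}$, and every intermediate pattern of cognition gives a region between them.

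We write $\mathcal F(\mathcal C)$ for the set of points of $\mathcal C$ that maximize $R_0+2\sum_{k\ge1}R_k$. For $\mathcal R\subseteq\mathbb R^d$ and integers $c_0,c_1$, put
$$\mathcal R[c_0,c_1]=\Big\{\Big(c_0-2\sum_k r_k,\ c_1+r_1,\ r_2,\dots,r_d\Big): r\in\mathcal R\Big\}.\qquad(1)$$

**Networks**

A *rational network* has finitely many nodes connected by a rational memoryless channel. Each node may use its messages and its past outputs. Each message is wanted by at least one node that does not hold it.

**Limit-enumerable corners**

A *corner* is a nonempty, compact, convex, down-closed subset of $\mathbb R_+^d$. It is *limit-enumerable* if it equals $\bigcap_k\overline{A_k}$, where $A_1\supseteq A_2\supseteq\cdots$ are bounded sets of rational points and one program, given $k$, enumerates $A_k$. For $d=1$ these are the intervals $[0,\alpha]$ with $\alpha$ a $\Pi_2$ real in the sense of [20].

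**Tests**

A *test* consists of a finite set of generators and a finite or computable list of rules. A *rule* is a Boolean combination of equations $up=vp$, where $p$ is a point and $u,v$ are words in the generators and their inverses. Words act from right to left.

An *action* is a nonempty finite set $\Omega$ with one permutation for each generator. A sequence of actions *passes* if, for each rule, the fraction of points violating it tends to zero.

Given distinguished generators $e_1,\dots,e_d$, the *frequency vector* of an action lists the fractions of points fixed by them. We write $\Phi$ for the set of limits of frequency vectors along passing sequences. A diagonal argument shows that $\Phi$ is closed.

A *positive test* has finitely many rules, each a disjunction of equations. It also has a special generator $\iota$, which every action must represent by an involution without fixed points.

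## III. RELATED WORKS

**For the IC**

The HK region can be strictly smaller than the capacity region [4]. Wydaeghe [8] realizes every nonnegative lower semicomputable number as the sum capacity of a Gaussian IC with a large fixed number of users. Section 1 of [8] reports three further results:

- Peng excludes a uniform approximation algorithm for one-sided ICs.
- A deterministic two-user IC can have a noncomputable sum capacity.
- Gray and Etz realize every nonnegative lower semicomputable number as a sum capacity with two senders and multicast groups of variable size.

Chen [9] obtains computably enumerable cones as linear images of a fixed almost-entropic cone. He also obtains effectively closed convex sets as projections of faces of a compact section.

These are the closest results to ours. We realize whole regions, use the least possible number of users, and permit cognition. We realize faces rather than sum capacities, so the sum capacity theorems above are not special cases of ours.

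**For the CRC**

Rini, Tuninetti and Devroye [5] unified earlier inner bounds and found the capacity of several classes. The CRC contains the two-receiver broadcast channel. For that channel Marton's region is now known to be suboptimal [6], and a formula with unbounded auxiliary alphabets is available [7]. We do not use any of these regions, or those of [1].

**Results used in the proofs**

**Theorem 1** (Bowen, Chapman, Lubotzky and Vidick): From a Turing machine one can compute a finite test with the following properties. If the machine halts, some action satisfies all rules at all points. If it does not halt, no sequence of actions passes.

**Proof**. This is the reduction from tailored games to subgroup tests in [10], combined with the main theorem of [11].

**Theorem 2** (Durand, Romashchenko and Shen; Aubrun and Sablik): Let $\mathcal X$ be the set of bi-infinite words over a finite alphabet that avoid an enumerable list of finite words. From a program for the list one can construct a finite set of Wang tiles, labelled by letters, with the following property. The label arrays of its tilings of the plane are exactly the arrays with constant columns and rows in $\mathcal X$.

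**Proof**. See [12], [13].

**Theorem 3**: (a) (Marton) A law $P$ on a product of $n$ finite sets can be coupled with the uniform law $U$ so that the expected Hamming distance is at most $\sqrt{nD(P\|U)/2}$.

(b) (Friedgut, Kalai and Naor; Alon, Dinur, Friedgut and Sudakov) Fix $N\ge2$. Suppose Boolean functions on $\mathbb Z_N^n$ have means tending to $1/N$ and Fourier weight above level one tending to zero. Then they agree with functions of a single coordinate with probability tending to one.

**Proof**. See [14] for (a) and [15], [16] for (b).

## IV. MAIN RESULTS

We first describe a convex set by finitely many rules on permutations. We then build a channel whose optimal codes must contain permutations obeying those rules.

**Convex sets from tests**

**Theorem 4**: From a program for a limit-enumerable corner $\mathcal R\subseteq[0,1]^d$, one can compute a positive test with $\Phi=\frac12\mathcal R$.

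**Proof**. See Appendix A.

The idea of prescribing frequencies by local rules comes from Hochman and Meyerovitch [17]. Our way of placing infinitely many checks on one tape is related to the codings in [21] and to the successive halving of dimensions in [8].

**Faces from tests**

**Theorem 5**: Let a positive test be given whose set $\Phi$ is a corner, and let $L\ge1$ be an integer. One can compute a rational channel with users $0,\dots,d$ and integers $c_0,c_1$ such that
$$\mathcal F(\mathcal C_{IC})=\mathcal F(\mathcal C_{CRC})=(2L\Phi)[c_0,c_1].$$

**Proof**. See Appendices B and C.

**Interpretation of Theorem 5**

Sender 1 fills two families of boxes with symbols, and sender 0 selects one symbol from each box. The symbols selected from the first family jam receiver 0. Those selected from the second family are shown to it.

The jamming is harmless if the second family is a rearrangement in time of the first, and sender 0 rearranges its selections in the same way. The converse shows that optimal codes must rearrange the selections in essentially this way. Restrictions on the input alphabet of sender 0 then become rules on permutations of time. A coin at receiver 1 makes it costly for sender 1 to use its knowledge of the selections.

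**The inclusion theorem**

**Theorem 6**: Let $d\ge1$ and let $\mathcal R\subseteq\mathbb R_+^d$ be a corner. The following are equivalent.

(a) $\mathcal R$ is limit-enumerable.

(b) For some rational channel with users $0,\dots,d$ and some integers $c_0,c_1$,
$$\mathcal F(\mathcal C_{IC})=\mathcal F(\mathcal C_{CRC})=\mathcal R[c_0,c_1].\qquad(2)$$

The capacity region of every rational network with $d$ messages satisfies these conditions. In that case the channel, $c_0$ and $c_1$ can be computed from the network.

**Proof**. See Appendix D.

**Remark**. The codes in Appendix B make no errors. Hence (2) also holds for the maximal-error and zero-error capacity regions of the constructed channel.

## V. COROLLARIES

**Corollary 1.** Let $\mathcal R$ be the capacity region of a rational two-user IC. Then $\mathcal R[c_0,c_1]$ is a face of the capacity region of a rational CRC with one primary and two cognitive users, for some integers $c_0,c_1$. In the same sense, the capacity region of a rational two-user CRC, broadcast channel or two-way channel is a face for a rational three-user IC.

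This is Theorem 6 with $d=2$.

**Corollary 2.** Given a rational network and nonnegative rational weights, let $\alpha$ be its weighted sum capacity. One can compute a rational two-user CRC whose capacity region has an edge with end points
$$(c_0,c_1)\quad\text{and}\quad(c_0-2\alpha,\ c_1+\alpha).$$

Indeed, Appendix D enumerates a dense set of achievable rate vectors, and their weighted sums are dense in $[0,\alpha]$. We then apply Theorems 4 and 5 with $d=1$. Thus determining the edges of two-user CRC capacity regions would determine the sum capacity of every rational IC, with any number of users, and the capacity of every rational relay channel.

**Corollary 3.** Consider rational two-user CRCs for which $\max(R_0+2R_1)$ is an integer. The widths in $R_1$ of their edges $\mathcal F$ are exactly the nonnegative $\Pi_2$ reals. Some of these widths are not the limit of any computable sequence of rationals. The same holds for two-user ICs.

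Theorem 6 realizes all these widths. Conversely, the width is the infimum over $k$ of the diameters of the sets $A_k$ in Appendix D. These diameters are lower semicomputable uniformly in $k$.

For the second claim, let $\alpha_k$ be the sum of $4^{-j}$ over the machines $j$ that halt on each of the inputs $1,\dots,k$. Then $\alpha=\inf_k\alpha_k$ is a $\Pi_2$ real, and its base-four digits say which machines halt on every input. A halting oracle cannot decide this, although it can compute the limit of any convergent computable sequence. By contrast, every rationally weighted sum capacity of a rational network is such a limit.

## VI. CONCLUSION

With one additional user, the CRC contains the IC at the level of exact capacity regions, and it contains every other rational network as well. The faces obtained are exactly the limit-enumerable corners. The reduction passes through computation and is not a practical way to evaluate capacities. We have not settled whether the whole boundary of a two-user IC region can be placed on the boundary of a two-user CRC region.

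## APPENDIX A

**Proof of Theorem 4**

We use the following operation twice. Suppose that, along a sequence of actions, subsets $\Omega_0$ have density bounded away from zero. Suppose also that each of finitely many permutations maps all but $o(|\Omega|)$ points of $\Omega_0$ into $\Omega_0$. Changing them at $o(|\Omega|)$ points gives permutations of $\Omega_0$, and each fixed word changes at only $o(|\Omega|)$ points. We call this *restricting* to $\Omega_0$.

**Step 1: an infinite test with $\Phi=\mathcal R$.**

Following Neumann and Neumann [18], we simulate infinitely many generators by three generators $s,u,u'$. Put
$$\gamma_j=\big[s^{-2^j}us^{2^j},\ s^{2^j}u's^{-2^j}\big].$$
We claim that, for any permutations $g_1,\dots,g_J$ of a finite set $\Omega$, there is an action on a set $\Omega\times\Omega'$ in which $\gamma_j$ acts as $g_j\times\mathrm{id}$ for $j\le J$.

After doubling $\Omega$, each $g_j$ is even and hence is a commutator $[g_j',g_j'']$ [19]. Let $m=2^{J+2}$ and work on $\Omega^{\mathbb Z_m}$. Let $s$ move coordinate $i$ to $i+1$. For every $j\le J$, let $u$ apply $g_j'$ in coordinate $2^j$ and let $u'$ apply $g_j''$ in coordinate $-2^j$. The two conjugates in $\gamma_j$ overlap only in coordinate 0, because $2^i+2^l=2^{j+1}$ forces $i=l=j$. This proves the claim.

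Write $\mathcal R=\bigcap_k\overline{A_k}$. For $k\ge1$ and $\xi\in\{0,1/k,\dots,1\}^d$, consider the machine that searches $A_k$ for a point at maximum-norm distance less than $2/k$ from $\xi$. Let $\mathsf T_{k,\xi}$ be its test from Theorem 1. Replace the generators of all these tests by distinct words $\gamma_j$.

Add generators $t,e_1,\dots,e_d$. Let $r_k(p)$ be the vector whose $l$th entry is the fraction of $i\in\{0,\dots,k-1\}$ for which $e_l$ fixes $t^ip$. For every $(k,\xi)$ impose the following rule.

> If $r_k(p)=\xi$, then $p$ satisfies all rules of $\mathsf T_{k,\xi}$, and $r_k(\gamma p)=\xi$ for each generator $\gamma$ of $\mathsf T_{k,\xi}$.

Take a passing sequence and fix $k$. If the density of $\{r_k=\xi\}$ does not tend to zero, restrict to this set along a subsequence. The result passes $\mathsf T_{k,\xi}$, so $\xi$ is within $2/k$ of $A_k$. The frequency vector is the average of $r_k(p)$. Also $\sup_{a\in A_k}\mathrm{dist}(a,\mathcal R)\to0$ by compactness. Since $\mathcal R$ is convex, $\Phi\subseteq\mathcal R$.

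Conversely, let $r\in\mathcal R$ be rational with common denominator $D$. On $\mathbb Z_D\times\{0,1\}$, let $t$ add one to the first coordinate. Let $e_l$ fix $(j,\cdot)$ if $\lfloor(j+1)r_l\rfloor>\lfloor jr_l\rfloor$, and flip the second coordinate otherwise. The frequency vector is $r$. Every $r_k(p)$ is within $1/k$ of $r$, so all the relevant machines halt.

Take the product of perfect actions of these machines' tests for $k\le k_0$, and realize it by the words $\gamma_j$. Its product with $\mathbb Z_D\times\{0,1\}$ satisfies every rule with $k\le k_0$. Letting $k_0\to\infty$ gives $r\in\Phi$. Rational points are dense in a corner, so $\Phi=\mathcal R$.

**Step 2: a finite test with colours.**

In this step points also carry colours from a finite set. Rules may mention the colours of points $wp$, and the frequencies count $d$ colour marks.

Let $\mathcal G$ be the generating set of Step 1. Fix a computable list $w_1,w_2,\dots$ containing every element of the free group on $\mathcal G$, with $w_k$ written in exactly $k$ letters from $\mathcal G\cup\mathcal G^{-1}\cup\{1\}$. Each rule of Step 1 is a condition on finitely many of the bits $z_k(p)=\mathbf 1\{w_kp=p\}$. Let $\mathcal Z$ be the set of binary sequences satisfying all these conditions. By compactness, a finite assignment of bits with no extension in $\mathcal Z$ is already excluded by finitely many rules. Such assignments can therefore be enumerated.

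For $z\in\mathcal Z$, the *block* of length $k$ lists the letters of $w_k$ in the order in which they act. Its first position is marked "start". Its last position is marked "end" and carries $z_k$. The *tape* of $z$ is the concatenation of the blocks of lengths $1,2,1,3,1,2,1,4,\dots$. Any $J$ consecutive blocks include at least $\lfloor J/2^k\rfloor$ of length $k$. The first $J$ blocks have total length $(2+o(1))J$.

Let $\mathcal X$ consist of the bi-infinite words with two properties. First, a position is an end exactly when the next position is a start. Second, every finite segment from a start to an end occurs in the tape of some $z\in\mathcal Z$. It is decidable whether a list of block lengths occurs, so the forbidden words are enumerable.

Colour points by the tiles of Theorem 2 for $\mathcal X$, together with $d$ marks. Add generators $h,v,\rho$ and impose these rules at each point $p$.

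1. $hvp=vhp$, and the tile at $p$ matches the tiles at $hp$ and $vp$.
2. Each $a\in\mathcal G$ commutes with $h$ at $p$, and $ap$ is a start exactly when $p$ is.
3. If $p$ carries the letter $a$, then $\rho p=ap$ when $p$ is a start, and $\rho p=ah\rho h^{-1}p$ otherwise.
4. If $p$ is an end, its bit is 1 exactly when $\rho p=p$.
5. The point $p$ has mark $l$ exactly when it is a start and $e_lp=p$.

Consider a passing sequence. Along a subsequence, let the density of starts tend to $\theta$. If $\theta=0$, the frequency vector tends to $0$, so assume $\theta>0$.

For any fixed radius, the rules hold throughout the ball of that radius around all but a vanishing fraction of the points. By compactness of the space of tilings, the word of any fixed length read along $h$ from almost every point occurs in $\mathcal X$.

The distances from each start to the $J$th following start sum to at most $J|\Omega|$. By Markov's inequality, almost every start $p$ is therefore followed by $J$ blocks of the tape of some $z\in\mathcal Z$. By rules 2 and 3, $\rho$ acts as $w_k$ at the end of a block of length $k$. By rules 2 and 4, the bit of that block is $z_k(p)$. Taking $J$ large shows that each rule of Step 1 holds at almost every start.

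The same count gives $\theta\sum_kk\lfloor J/2^k\rfloor\le J$, so $\theta\le1/2$. Restricting $\mathcal G$ to the starts shows that the limiting frequency vector lies in $\theta\mathcal R\subseteq\frac12\mathcal R$.

Conversely, take a passing sequence from Step 1 with limit $r$. Let $\ell$ be the length of the first $J$ blocks. For almost every $\omega\in\Omega$, the bits $z_k(\omega)$ needed in these blocks extend to a member of $\mathcal Z$. The resulting word recurs infinitely often in its tape, so it occurs in $\mathcal X$. It therefore labels the rows of an $\ell\times\ell$ patch of tiles.

Use these patches to colour $\Omega\times\mathbb Z_\ell^2$, with arbitrary colours for the exceptional $\omega$. Let $\mathcal G$ act on $\Omega$, and let $h,v$ be the two translations. Let $\rho$ apply to $\omega$ the letters of the current block up to the current position. The rules fail on a fraction $O(1/\ell)+o(1)$ of the points, and the frequency vector tends to $(J/\ell)r$. Letting $J\to\infty$ gives $r/2$.

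**Step 3: removing negations and colours.**

Write each rule as a conjunction of disjunctions. Replace each literal $wp\ne p$ by the statement that $p$ and $wp$ differ in a new three-valued colour attached to $w$. This statement implies the literal. It can be arranged wherever the literal holds, because nontrivial cycles are 3-colourable.

Encode all colours by bits, with each mark represented by a zero bit, and again write the rules in conjunctive form. Give each bit a new generator $e$. Replace "the bit at $wp$ is 0" by $ewp=wp$, and "the bit at $wp$ is 1" by $ewp=\iota wp$. The result is a positive test, whose distinguished generators are those of the marks.

A coloured action gives an action of the positive test on two copies of $\Omega$. Here $\iota$ swaps the copies, and $e$ swaps them where its bit is 1. In the other direction, define the bit at $p$ to be 0 exactly when $ep=p$. Since $\iota$ has no fixed points, each new equation implies the statement it replaced. Both directions preserve passing and frequencies. ∎

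## APPENDIX B

**Proof of Theorem 5: the channel and achievability**

Call the generators and their formal inverses *letters*. Add the rule $a^{-1}ap=p$ for each letter $a$. Let $\mathcal W$ be a finite prefix-closed set of unreduced words containing all letters and all words in the rules.

**Selectors.** Each channel use has two *points* $p\in\{0,1\}$. A selector symbol $\Sigma$ assigns to each point the values
$$x(p),\ y_w(p)\in\mathbb Z_N\quad(w\in\mathcal W),\qquad f(p),\ g_a(p)\in\mathbb Z_{2N}\quad(a\text{ a letter}),$$
where $y_\emptyset=x$. The symbol is allowed only if two conditions hold at both points:

- $y_\iota(p)=x(1-p)$;
- every rule contains an equation $up=vp$ for which $y_u(p)=y_v(p)$.

The all-zero symbol is allowed. We write $F=(x,f)$.

**Boxes.** Each point has the left and right boxes in the following table. A box has one *cell* for each possible value of its selector.

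| Type $\tau$ | One left and one right box for | Left selector | Right selector |
|---|---|---|---|
| 1 | each nonempty $w\in\mathcal W$ | $x(p)$ | $y_w(p)$ |
| 2 | each letter $a$ | $f(p)$ | $g_a(p)$ |
| $3,4,\dots$ | each nonempty $wa\in\mathcal W$, with one type per word | $(f(p),\ y_w(p)\bmod 2^{\tau-2})$ | $(g_a(p),\ y_{wa}(p)\bmod 2^{\tau-2})$ |

Choose $N$ to be a power of two that is at least every modulus $2^{\tau-2}$ and more than twice the number of equations in any rule. A box of type $\tau$ then has $N_\tau=2^{\tau-1}N$ cells. Let $q\ge4\max_\tau N_\tau^2$ be a power of two.

Let $S$ and $T$ be the sets of selected left and right cells. Arrays $K$ and $K'$ fill the left and right cells with elements of $\mathbb Z_q$. The vectors $K_S$ and $K'_T$ list the selected values box by box, without identifying the selected cells.

**Inputs.**

- Sender 0 sends $\Sigma$, a vector $Z$ with one entry of $\mathbb Z_q$ per left box, and $2L$-bit strings $V_k(p)$ for $1\le k\le d$.
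- Each sender $k\ge1$ sends $L$-bit strings $U_k(p)$.
- Sender 1 also sends $K$, $K'$ and flags $b_k(p)\in\mathbb Z_2$ for $1\le k\le d$. Finally it sends an element $Z'$ of the additive group in which $J=(K',b)$ takes values.

**Outputs.** Let $B\in\{0,1\}$ be a fresh fair coin at each use. Then
$$Y_0=(F,\ K'_T,\ Z+K_S,\ \tilde V),\qquad Y_1=(K,\ B,\ Z'+BJ,\ \tilde U_1),\qquad Y_k=\tilde U_k\quad(k\ge2).$$
Here $\tilde V_k(p)=V_k(p)$ if $b_k(p)=0$. Also $\tilde U_k(p)=U_k(p)$ if $b_k(p)=1$ and $y_{e_k}(p)=x(p)$. In every other case these outputs are fresh uniform noise.

Let $c_0$ be the logarithm of the number of values of $(F,Z,V)$ in one use, and let $c_1$ be the same for $(K,Z')$. Both are integers.

**Encoding.** Take an action on $2n$ points in which a fraction $\varepsilon$ of the points violate some rule. Identify the $n$ orbits of $\iota$ with $n$ channel uses. Call a use *good* if both of its points satisfy all rules.

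Sender 0 chooses $F$ freely in good uses and sends the all-zero selector in the other uses. In good uses it sets $y_w(p)=x(wp)$ and $g_a(p)=f(ap)$. These symbols are allowed.

Sender 1 chooses $K$ and $Z'$ freely. Each right box at $p$ copies the corresponding left box at another point. That point is $wp$ for type 1 and $ap$ for the other types. This is a bijection between left and right boxes. Sender 1 sets $b_k(p)=1$ exactly at the fixed points of $e_k$ in good uses.

**Decoding.** A left box and its copy have equal selectors whenever both are in good uses. Receiver 0 therefore recovers all entries of $Z$ outside a fixed set of size $O(\varepsilon n)$. Receiver 1 computes $J$ from $K$ and recovers $Z'$. The noiseless positions of $\tilde U$ and $\tilde V$ are known in advance.

No sender uses another sender's message. Letting $\varepsilon\to0$ gives
$$(2L\Phi)[c_0,c_1]\subseteq\mathcal C_{IC}.\qquad(3)$$

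## APPENDIX C

**Proof of Theorem 5: the converse**

We show that $R_0+2\sum_{k\ge1}R_k\le c_0+2c_1$ on $\mathcal C_{CRC}$, with equality only on $(2L\Phi)[c_0,c_1]$. Together with (3), this proves the theorem.

**Outer bound.** Take CRC codes with vanishing error and rates tending to $R$. From now on, symbols denote whole blocks of $n$ uses, and the points form $\Omega=\{1,\dots,n\}\times\{0,1\}$. Put $X=(K,K',b)$.

Let $\mathrm{gap}(A)$ be the logarithm of the alphabet size of $A$, minus $H(A)$. Define
$$r_k=\tfrac Ln\,\mathbb E\,\#\{p:b_k(p)=1\},\qquad \epsilon_k=\tfrac Ln\,\mathbb E\,\#\{p:b_k(p)=1,\ y_{e_k}(p)\ne x(p)\},$$
$$n\delta_0=\mathrm{gap}(F,K'_T)+H(K'_T|K_S,M_0),\qquad n\delta_1=\mathrm{gap}(K)+H(K,Z'+BJ|B,M_1).$$

We have $H(K|M_0)\ge I(K;M_1)$. Hence, given $M_0$, the entropy of $K$ is within $n\delta_1$ of its maximum. The same holds for $K_S$, because $M_0$ determines $\Sigma$.

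Bound each output entropy by the alphabet sizes, keeping the two gaps. Count the fresh noise in each conditional output entropy. Fano's inequality gives
$$\begin{aligned}R_0&\le c_0-2\textstyle\sum_kr_k-\delta_0+\delta_1+o(1),\\ R_1&\le c_1+r_1-\epsilon_1-\delta_1+o(1),\\ R_k&\le r_k-\epsilon_k+o(1)\qquad(k\ge2).\end{aligned}\qquad(4)$$
The weighted sum is therefore at most $c_0+2c_1-\delta_0-\delta_1-2\sum_k\epsilon_k+o(1)$.

Assume that the weighted sum equals $c_0+2c_1$. Then $\delta_0,\delta_1,\epsilon_k\to0$, and all of (4) is asymptotically tight. So $r$ converges, and it remains to prove that its limit is in $2L\Phi$.

Apply Shearer's inequality to the uses with $B=0$, and then to those with $B=1$. It shows that $H(Z'|M_1)$ and $H(Z'+J|M_1)$ are each at most $2n\delta_1$. Thus $H(X|M_1)=o(n)$, and so $I(X;M_0)=o(n)$. Consequently
$$I(X;\Sigma)=o(n),\quad \mathrm{gap}(K)=o(n),\quad \mathrm{gap}(F,K'_T)=o(n),\quad H(K'_T|K_S,\Sigma)=o(n).\qquad(5)$$
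The last estimate uses $I(K'_T;M_0|K_S,\Sigma)\le I(X;M_0)$.

**Conventions.**

- We write $A\preceq A'$ for $H(A|A')=o(n)$. This holds if $A$ and $A'$ have expected Hamming distance $o(n)$.
- A variable $W$ is *blind* if $I(W;X)=o(n)$.
- "Almost all" means that the expected number of exceptions is $o(n)$.
- Superscripts $\tau$, $<\tau$ and $\le\tau$ restrict to those types.

**Replicas.** By (5), the entropy of $F$ given $X$ is within $o(n)$ of its maximum. Apply Theorem 3(a) conditionally on $X$. It gives $\tilde F=(\tilde x,\tilde f)$, exactly uniform and independent of $X$, at expected Hamming distance $o(n)$ from $F$. In particular,
$$I(X;\Sigma|\tilde F)\le I(X;\Sigma)+H(\tilde F|F)=o(n).\qquad(6)$$

Suppose a blind $W$ determines a variable $\tilde F^*$ that is uniform and independent of $X$. Using fresh randomness, draw $\Sigma^*$ from the conditional law of $\Sigma$ given $X$ and $\tilde F=\tilde F^*$. We call $\Sigma^*$ a *replica with seed* $\tilde F^*$.

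The triple $(X,\tilde F^*,\Sigma^*)$ has the original law. Moreover $I(X;\Sigma^*|W)\le I(X;\Sigma|\tilde F)$, so $(W,\Sigma^*)$ is blind. The construction can be repeated any fixed number of times. Two replicas with the same seed are *twins*.

**Covering.** Let a blind $W$ determine a set $\mathcal B$ of left cells and a set $\mathcal A$ of right cells. We say that $\mathcal B$ *covers* $\mathcal A$ if $K'_{\mathcal A}\preceq(K_{\mathcal B},W)$. By (5), $S$ covers $T$ in every replica.

**Lemma 1**: (a) If $\mathcal B_i$ covers $\mathcal A_i$ for $i=1,2$, with the same $W$, then $\mathcal B_1\cup\mathcal B_2$ covers $\mathcal A_1\cup\mathcal A_2$, and $\mathcal B_1\cap\mathcal B_2$ covers $\mathcal A_1\cap\mathcal A_2$.

(b) Let $\mathcal B$ cover $\mathcal A$, let $\mathcal L$ be a fixed set of left cells, and let $\beta<\theta$ be constants. Suppose $\Pr(v\in\mathcal B|X)\le\beta+o(1)$ for almost all $v\notin\mathcal L$. Then there are a blind $Q$, generated from $X$ with fresh randomness, and a set $\mathcal T$ determined by $Q$, with the following properties. The set $\mathcal L$ covers $\mathcal T$, and $\mathcal T$ contains almost all $u$ with $\Pr(u\in\mathcal A|X)\ge\theta$.

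*Proof.* The statement for unions is immediate. For intersections, put $A=K'_{\mathcal A_1\cap\mathcal A_2}$ and $C=(K_{\mathcal B_1\cap\mathcal B_2},W)$. Then
$$H(A|C)\le H(A|K_{\mathcal B_1},C)+H(A|K_{\mathcal B_2},C)+I(K_{\mathcal B_1};K_{\mathcal B_2}|C).$$
The last term is at most $\mathrm{gap}(K)+I(K;W)=o(n)$.

For (b), let $Q$ consist of $j$ copies of $W$, conditionally independent given $X$. Then $I(Q;X)\le jI(W;X)$. Let $\mathcal T$ consist of the cells that belong to at least $j(\beta+\theta)/2$ copies of $\mathcal A$. Define $\mathcal B^*$ in the same way from the copies of $\mathcal B$.

These two sets are given by the same union of intersections. By (a), $\mathcal B^*$ covers $\mathcal T$ for fixed $j$. Chebyshev's inequality bounds both $\mathbb E|\mathcal B^*\setminus\mathcal L|$ and the expected number of missed cells $u$ by $O(n/j)+o(n)$. Now let $j$ tend to infinity sufficiently slowly. ∎

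**Overlaps.** Let $(S,T)$ and $(S',T')$ be the selections of twins. Consider the following condition.

$(P_\tau)$: The probability $\Pr(v\in S\cup S'|X)$ is at most $1/N_\tau+o(1)$ for almost all left cells $v$ of type $\tau$. It is at most $1/(2N_\tau)+o(1)$ for almost all left cells of higher type.

Condition $(P_1)$ holds. Indeed, a left cell of type 1 prescribes $x(p)$, every other left cell prescribes $f(p)$, and both twins are close to their uniform seed.

**Lemma 2**: Suppose $(P_1),\dots,(P_\tau)$ hold. Then any two replicas that are jointly blind, with selections $(S_1,T_1)$ and $(S_2,T_2)$, satisfy
$$\mathbb E|S_1^\tau\cap S_2^\tau|=\mathbb E|T_1^\tau\cap T_2^\tau|+o(n).\qquad(7)$$

*Proof.* We first prove by induction that
$$T^{\le\tau}\preceq F,\qquad K'^{\le\tau}\preceq K^{\le\tau}.\qquad(8)$$
Put $G=K^{<\tau}$, and let $|G|$ be its number of cells. Let $\nu_\tau$ be the number of right boxes of type $\tau$, which is also the number of left boxes of that type.

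*(i) The selected right values are nearly uniform given $G$.* The induction hypothesis gives $K_T'^{<\tau}\preceq(G,F)$. Using (5),
$$\begin{aligned}H(K_T'^{\tau},G|F)&\ge H(K_T'^{\le\tau}|F)+H(G|K_S,\Sigma)-o(n)\\&\ge\nu_{\le\tau}\log q+(|G|-\nu_{<\tau})\log q-o(n).\end{aligned}$$
Hence
$$H(K_T'^{\tau}|G)\ge\nu_\tau\log q-o(n).\qquad(9)$$

*(ii) Almost no right cell is selected too often.* For a right cell $u$ of type $\tau$, put $a_u=\Pr(u\in T\cup T'|X)$. Fix $0<\varepsilon<1/(2N_\tau^2)$. Apply Lemma 1(b) to $S\cup S'$ and $T\cup T'$, with $\beta=1/N_\tau$, $\theta=\beta+\varepsilon$, and $\mathcal L$ the set of cells of $G$.

Keep only the cells of type $\tau$ in the resulting set $\mathcal T$. Let $\mathcal J$ be the set of boxes that meet $\mathcal T$. In almost every box of $\mathcal J$, the cells outside $\mathcal T$ have $a_u<\theta$. Given $(X,Q)$, the selected cell of such a box therefore lies in $\mathcal T$ with probability at least
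$$1-(N_\tau-1)\theta\ge\frac1{2N_\tau}.$$

On the other hand, $Q$ is blind and $K'_{\mathcal T}\preceq(G,Q)$. So (9) remains true after conditioning also on $(Q,K'_{\mathcal T})$. By Pinsker's inequality, the selected value in almost every box is then close to uniform on $\mathbb Z_q$. If the selected cell is in $\mathcal T$, this value belongs to a known list of at most $N_\tau$ values. Thus
$$\frac{\mathbb E|\mathcal J|}{2N_\tau}-o(n)\le\mathbb E|T\cap\mathcal T|\le\frac{N_\tau}{q}\,\mathbb E|\mathcal J|+o(n).$$
Since $q\ge4N_\tau^2$, we get $\mathbb E|\mathcal J|=o(n)$. As $\varepsilon$ was arbitrary, $a_u\le1/N_\tau+o(1)$ for almost all $u$.

*(iii) Proof of (8).* The sum of the $a_u$ over a box equals one plus the conditional probability that the twins disagree there. Hence the twins agree in almost all right boxes of type $\tau$. They are conditionally independent given $(X,\tilde F)$, so $T^\tau\preceq(X,\tilde F)$. By (6), $T^\tau\preceq\tilde F\preceq F$.

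The selection probabilities in a box sum to one. By (ii), almost all of them are therefore $1/N_\tau+o(1)$. Apply Lemma 1(b) again, with $\beta=1/(2N_\tau)$, $\theta=3/(4N_\tau)$, and $\mathcal L$ the set of left cells of type at most $\tau$. This gives $K'^\tau\preceq(K^{\le\tau},Q)$. Since $Q$ is blind, it can be dropped. This proves (8).

*(iv) Counting.* By (8) and Lemma 1(a), $S^{\le\tau}$ covers $T^{\le\tau}$. Also
$$I(K_T'^{\le\tau};\Sigma|F)\le I(X;\Sigma)+H(T^{\le\tau}|F)=o(n).$$
With (5), this gives $H(K_T'^{\le\tau}|\Sigma)=\nu_{\le\tau}\log q-o(n)$. The vector $K_S^{\le\tau}$ has only $\nu_{\le\tau}$ entries. It follows that $K_S^{\le\tau}\preceq(K_T'^{\le\tau},\Sigma)$ as well.

By $(P_1),\dots,(P_\tau)$, almost every left cell of type at most $\tau$ is selected with conditional probability at least $1/N_\tau-o(1)$. A slowly growing number of conditionally independent replicas therefore selects almost all these cells, while remaining blind. Hence $K^{\le\tau}\preceq K'^{\le\tau}$. The two arrays have the same size, so $\mathrm{gap}(K'^{\le\tau})=o(n)$.

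Now take two jointly blind replicas and consider only types at most $\tau$. Given the replicas, $K_{S_1\cup S_2}$ and $K'_{T_1\cup T_2}$ determine each other up to $o(n)$ bits. Both are uniform up to $o(n)$ bits. So the two unions have the same expected size up to $o(n)$, and hence so do the intersections. Subtracting the statement for $\tau-1$ gives (7). ∎

**Each right selector copies one coordinate.** Apply (7) with $\tau=1$ to the following two seeds. Their $\tilde f$ parts are independent. The second $\tilde x$ is obtained from the first by keeping each coordinate with probability $\eta$ and resampling it otherwise. The left selectors then agree with average probability $\eta+(1-\eta)/N+o(1)$.

Fix $X$ and a right box $(w,p)$ of type 1. Put $h_t(\tilde x)=\Pr(y_w(p)=t|X,\tilde x)$. Let $\omega_i$ be the total Fourier weight of the functions $h_t$ at level $i$. Then $\omega_0\ge1/N$ and $\sum_i\omega_i\le1$, and the two right selectors agree with probability $\sum_i\eta^i\omega_i$.

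Taking $\eta=0$ shows that $\omega_0\to1/N$ for almost all boxes. So each $h_t$ has mean tending to $1/N$. For $\eta=1/2$ we use
$$\sum_i2^{-i}\omega_i\le\frac{1+\omega_0}2-\frac12\Big(1-\sum_i\omega_i\Big)-\frac14\sum_{i\ge2}\omega_i.$$
It shows that $\sum_i\omega_i\to1$ and $\sum_{i\ge2}\omega_i\to0$ for almost all boxes.

The first limit says that each $h_t$ is close to a Boolean function. By Theorem 3(b), $h_t$ is close to the indicator that one coordinate takes one value. For different $t$ these events are nearly disjoint. They must therefore concern the same coordinate and different values.

Thus there are maps $\pi_w:\Omega\to\Omega$ and bijections $\phi_{w,p}$ of $\mathbb Z_N$, all determined by $X$, such that
$$y_w(p)=\phi_{w,p}\big(\tilde x(\pi_wp)\big)\quad\text{for almost all }p.\qquad(10)$$
For the empty word we take identity maps.

By (10), almost every left selector agrees with a function of $(X,\tilde F)$ that is uniform given $X$. Hence $(P_\tau)$ holds for every $\tau$. The same Fourier argument for type 2 gives maps $\sigma_a:\Omega\to\Omega$ and bijections $\psi_{a,p}$, determined by $X$, with
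$$g_a(p)=\psi_{a,p}\big(\tilde f(\sigma_ap)\big)\quad\text{for almost all }p.\qquad(11)$$

**The maps compose.** Let $\tau\ge3$ be the type of the word $wa$, and put $m=2^{\tau-2}$. Take two replicas with independent seeds, whose first parts are $\tilde x_1$ and $\tilde x_2$. Define
$$D=\big\{p:\ \phi_{w,p}(\tilde x_1(\pi_wp))\equiv\phi_{w,p}(\tilde x_2(\pi_wp))\pmod m\big\}.$$
By (10), $D$ is within expected Hamming distance $o(n)$ of a set determined by the two replicas. Adjoining $D$ to the replicas and their seeds therefore preserves blindness.

Let $\tilde f$ be fresh and uniform. Draw two further replicas with seeds
$$(\tilde x_1,\tilde f)\quad\text{and}\quad(\tilde x_2,\ \tilde f+\mathbf 1_{\Omega\setminus D}).$$
Each seed is uniform and independent of $X$, and the two new replicas are jointly blind.

Up to $o(n)$ exceptions, their left selectors of type $\tau$ agree exactly on $D$. The expected size of $D$ is $|\Omega|/m$. By (10) and (11), and again up to $o(n)$ exceptions, their right selectors agree at $p$ exactly when
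$$\sigma_ap\in D\quad\text{and}\quad\phi_{wa,p}(\tilde x_1(\pi_{wa}p))\equiv\phi_{wa,p}(\tilde x_2(\pi_{wa}p))\pmod m.$$
Given $X$, each of these two events has probability $1/m$. They are independent if $\pi_{wa}p\ne\pi_w\sigma_ap$. Since $m\ge2$, (7) forces
$$\pi_{wa}p=\pi_w\sigma_ap\quad\text{for almost all }p.\qquad(12)$$

**The maps pass the test.** If $\pi_up\ne\pi_vp$, then the right-hand sides of (10) for $u$ and $v$ coincide with conditional probability $1/N$. Every rule has fewer than $N/2$ equations, and $\Sigma$ is always an allowed symbol. Hence at almost every $p$, each rule contains an equation for which $\pi_up=\pi_vp$.

In the same way, $\pi_\iota$ swaps the two points of almost every channel use. The flags are determined by $X$ and $\epsilon_k\to0$, so $\pi_{e_k}$ fixes almost every point with $b_k(p)=1$.

The rule $a^{-1}ap=p$ and (12) give $\pi_{a^{-1}}\sigma_ap=p$ for almost all $p$. So $\sigma_a$ is injective outside a set of expected size $o(n)$. Induction in (12) now shows that $\pi_w$ agrees almost everywhere with the composition of the maps $\sigma_a$ along $w$.

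Changing $o(n)$ values in expectation gives an action on $\Omega$, determined by $X$, in which $\iota$ swaps the two points of every use. The expected fraction of points violating a rule tends to zero. By the definition of $\Phi$, the distance from its frequency vector to $\Phi$ tends to zero in probability.

The flag frequencies are bounded by this vector, up to a term of vanishing mean. Since $\Phi$ is convex, closed and down-closed, $\lim r\in2L\Phi$. ∎

## APPENDIX D

**Proof of Theorem 6**

**Capacity regions are enumerable.** This argument is standard; compare [8, Lemma 3]. List all finite codes for a rational network. For a code of length $n$, let $I_k$ be the least mutual information between $M_k$ and an estimate of it at a node that wants it. These numbers are computable.

Repeating the code, with independent random outer codes for the messages, achieves the rates $I_k/n$. Conversely, Fano's inequality shows that every achievable vector is dominated by a limit of such vectors.

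For each code, list the nonnegative rational vectors whose $k$th coordinate is zero or less than $I_k/n$ for every $k$. This enumerates a dense subset $A$ of the capacity region. The region is a corner, and it is limit-enumerable with $A_k=A$ for all $k$. The output alphabet sizes give an explicit bound on all rates.

**(a) implies (b).** Choose an integer $L$ with $\mathcal R\subseteq[0,L]^d$. Theorem 4, applied to $\mathcal R/L$, gives a positive test with $\Phi=\mathcal R/(2L)$. Theorem 5 then gives (2). Both steps are algorithmic once $L$ and the enumerating program are known. For a network, both can be computed.

**(b) implies (a).** Let $A$ be the enumerated dense subset of $\mathcal C_{CRC}$. Let $A_k$ consist of the vectors $(R_1-c_1,R_2,\dots,R_d)$ with $R\in A$ and
$$R_0+2\sum_{j\ge1}R_j>c_0+2c_1-\frac1k.$$
These sets are bounded, decreasing and uniformly enumerable. By density, $\mathcal R\subseteq\overline{A_k}$ for every $k$. By compactness, every point of $\bigcap_k\overline{A_k}$ comes from a point of the face. Hence $\mathcal R=\bigcap_k\overline{A_k}$. ∎
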